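# Convergence of local solutions in integral penalty methods for generic smooth semi-infinite programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral penalty methods replace a semi-infinite program by a sequence of nonlinear programs, which in practice are solved only locally. We ask whether the resulting points approach local solutions of the original problem. We consider quadratic integral penalties, infinitely differentiable data, bounded variables, and index sets that are cubes of any dimension. We prove that for almost every right-hand side and almost every linear perturbation of the objective, the local solutions of the penalty problem near the feasible set are eventually in one-to-one correspondence with those of the original problem. The penalty weights and constraint shifts must be polynomially related, and an example shows that this requirement is sharp. No analyticity, constraint qualification, or condition on the active indices is assumed. Without shifts, and near points that satisfy a standard constraint qualification, it is enough to perturb the objective. The results apply to the penalty functions of Teo, Rehbock and Jennings, of Yu et al., and of Lin et al.

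*Keywords:* Semi-infinite programming, Integral penalty function, Constraint transcription, Local solution, Genericity

## 1. Introduction

We study semi-infinite programming problems of the form

$$\text{minimize}\quad f(x)-c^\top x \tag{1a}$$
$$\text{subject to}\quad \varphi_i(x,\omega)\le s_i,\quad \omega\in\Omega,\quad i\in\mathcal C, \tag{1b}$$
$$g_i(x)\le s_i,\quad i\in\mathcal I, \tag{1c}$$
$$h_i(x)=s_i,\quad i\in\mathcal E, \tag{1d}$$
$$x\in\mathcal X. \tag{1e}$$

Here $\Omega=[0,1]^d$, the set $\mathcal X\subset\mathbb R^n$ is a compact box with nonempty interior, $\mathcal C,\mathcal I,\mathcal E$ are finite, and all functions are of class $C^\infty$. The vectors $c$ and $s$ are perturbation parameters. We call this Problem (P). We write $u_+=\max\{u,0\}$, and $\nabla$ always refers to $x$.

Teo and Goh [16] proposed to handle (1b) by integrating its squared violation. Jennings and Teo [10] used instead the function

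$$\mathcal L_\epsilon(u)=\begin{cases}(u+\epsilon)_+^2/(4\epsilon),&u\le\epsilon,\\ u,&u>\epsilon,\end{cases}$$

and imposed an upper bound on its integral. Teo, Rehbock and Jennings [17] moved this integral into the objective. Their method minimizes

$$f(x)-c^\top x+\sigma\sum_{i\in\mathcal C}\int_\Omega\mathcal L_\epsilon(\varphi_i(x,\omega)-s_i)\,d\omega \tag{2}$$

subject to (1c)–(1e), with $\sigma$ large enough to make the minimizer feasible. The convergence theory of these methods concerns global minimizers. Lin, Loxton, Teo, Wu and Yu [12] pointed out that no conditions were known under which their *local* minimizers approach local solutions of Problem (P).

To avoid this question, Yu et al. [19] and Lin et al. [12] made $\epsilon$ a decision variable. The penalty function of [12] is

$$f(x)-c^\top x+\epsilon^{-\alpha}G(x)+\sigma\epsilon^\beta,\qquad (x,\epsilon)\in\mathcal X\times(0,\bar\epsilon], \tag{3}$$

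where

$$G=\sum_{i\in\mathcal E}(h_i-s_i)^2+\sum_{i\in\mathcal I}(g_i-s_i)_+^2+\sum_{i\in\mathcal C}\int_\Omega(\varphi_i-s_i)_+^2\,d\omega .$$

At $\epsilon=0$ it equals (1a) on the feasible set and $+\infty$ elsewhere. Theorem 4 of [12] shows that local minimizers of (3) with bounded values solve Problem (P) locally for large $\sigma$. It assumes a Mangasarian–Fromovitz condition (A1)–(A2), and a further condition (A3) near the limit point:

$$\max_\omega(\varphi_i-s_i)_+^2\le L\int_\Omega(\varphi_i-s_i)_+^2\,d\omega .$$

Condition (A3) forces every nonempty violation set to have measure at least $1/L$. It therefore fails in the usual situation, where the active indices form a nonempty finite set and nearby points violate the constraint. Example 2 of [12] is such a case. The original question thus remains for (3) as well as for (2).

The aim of this paper is to answer it for these penalty functions. Our main results are as follows.

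(i) For almost every $s$ and almost every $c$, Problem (P) has finitely many local solutions. Near the feasible set, a quadratic integral penalty problem with polynomially related parameters eventually has one local solution for each of them, and no others (Theorem 3).

(ii) For such $s$ and $c$, limits of feasible local minimizers of (2) are strict local solutions if $\epsilon\to0$ and $1\le\sigma\le\epsilon^{-K}$ for some $K$ (Corollary 2). No superpolynomial bound on $\sigma$ suffices for all smooth problems (Example 3).

(iii) For (3), with any $\alpha,\beta>0$, any $s$, and almost every $c$, limit points of local minimizers with bounded values are strict local solutions whenever they satisfy (A1)–(A2) (Corollary 1).

Earlier consistency results are of first order. See Polak [13], Schechtman [14] for definable smoothing methods, and Bigi and Tomassini [3] for penalty methods with adaptive discretization. Second-order regularity is known to be generic for finitely many smooth constraints (Spingarn and Rockafellar [15]) and for semialgebraic problems (Drusvyatskiy, Ioffe and Lewis [7]). For smooth semi-infinite problems, the classical approach perturbs the constraint functions in a function space to obtain a local reduction to finitely many constraints [9, 11]. Under finite-dimensional perturbations, Barbet et al. [1] proved generic first-order results, and Drusvyatskiy and Lewis [8] proved generic strict complementarity for lower-$C^2$ functions.

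The stability on which the second-order results rely is absent in our setting. In Example 3, for a set of $(c,s)$ of positive measure, the active set is infinite and arbitrarily small changes of $c$ create local solutions beside a saddle point. Nor does the conclusion follow from accuracy of approximation, since it is false for grid discretization (Example 2).

Our proof shows that the Jacobians of the proximal maps of the penalty problems converge almost everywhere. We borrow from [8] the use of proximal maps to transfer null sets, and from Yomdin [18] the replacement of smooth functions by Taylor polynomials on small cubes. The main additional step is to reduce the integral, by Carathéodory's theorem, to boundedly many reweighted cubes, and to show that variation of the weights has a negligible effect on the solution.

## 2. Integral Penalty Problems for Problem (P)

### 2.1. Definition of the Penalty Problems

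We write all constraints in the form $\varphi_i(x,\omega)\le s_i$, $i=1,\dots,m$. Ordinary inequalities and bounds do not depend on $\omega$, and each equality is a pair of opposite inequalities. The right-hand side ranges over a set $\mathcal S$, which is either

- a single vector, or
- the space of all right-hand sides in (1b)–(1d).

The bounds are never perturbed. In the first case, "almost every $s\in\mathcal S$" means the given vector.

Divide the constraints into a *penalized* set $\mathcal P$, containing (1b), and a *retained* set $\mathcal R$, containing the bounds. The two members of a pair belong to the same set. Given $c^k\in\mathbb R^n$, $t^k\in\mathcal S$ and weights $w_i^k>0$, define

$$F_k(x)=f(x)+\sum_{i\in\mathcal P}\frac{w_i^k}{2}\int_\Omega(\varphi_i(x,\omega)-t_i^k)_+^2\,d\omega$$

if $\varphi_i(x)\le t_i^k$ for all $i\in\mathcal R$, and $F_k(x)=+\infty$ otherwise. Problem $(\mathrm P_k)$ is to minimize $F_k(x)-(c^k)^\top x$. We include Problem (P) as the case $k=\infty$: here $c^\infty=c$, $t^\infty=s$, and $F_\infty$ equals $f$ on the feasible set and $+\infty$ elsewhere.

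The sequence $(\mathrm P_k)$ is *admissible* if there are positive numbers $\delta_k\to0$ and a constant $K_0\ge1$ such that, for all large $k$,

$$|c^k-c|\le\delta_k,\qquad \max_i|t_i^k-s_i|\le\delta_k,\qquad \delta_k^{-1}\le w_i^k\le\delta_k^{-K_0}. \tag{4}$$

The vector $c^k$ allows for a residual in the first-order conditions. If $c^k=c$, $t^k=s$, and the weights are equal, then (4) only says that the weights tend to infinity.

A *multiplier* is a tuple $\lambda=(\lambda_i)$ of finite nonnegative measures on $\Omega$. Its *mass* is $\sum_i\lambda_i(\Omega)$. A point $x$ with $F_k(x)<\infty$ is *$c'$-stationary* for $F_k$ if

$$c'=\nabla f(x)+\sum_i\int_\Omega\nabla\varphi_i(x,\omega)\,d\lambda_i,$$

where $d\lambda_i=w_i^k(\varphi_i-t_i^k)_+\,d\omega$ for penalized constraints, and every other $\lambda_i$ is carried by the active indices. For $k=\infty$ no constraint is penalized. By cancellation, we always assume that at most one member of a pair carries mass. A *stationary point* of $(\mathrm P_k)$ is a $c^k$-stationary point. For $k=\infty$ these are the KKT points of Problem (P).

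A feasible point $\bar x$ of Problem (P) is *regular* if the following conditions hold.

(R1) The gradients $\nabla h_i(\bar x)$ are linearly independent.

(R2) Some vector $p$ orthogonal to these gradients satisfies $p^\top\nabla\varphi_i(\bar x,\omega)<0$ for every active $(i,\omega)$ that does not come from an equality.

(R3) The gradients of the active retained constraints, one for each equality, are linearly independent.

Conditions (A1)–(A2) of [12] imply (R1)–(R2), and (R3) is automatic when only the bounds are retained. Near a regular point, the first-order conditions are necessary for local optimality in (P), and in $(\mathrm P_k)$ for large $k$, whatever the smooth objective [9].

### 2.2. Three Preliminary Lemmas

Throughout this subsection, $(\mathrm P_k)$ is admissible. The first lemma bounds the multipliers.

**Lemma 1.** *Let $\bar x$ be regular. There are $\rho>0$, $C>0$ and a positive integer $M$, independent of the admissible sequence, such that the following holds for $k=\infty$ and for all large $k$. If $x$ is $c'$-stationary for $F_k$, with $|x-\bar x|\le\rho$ and $|c'-c|\le1$, then its multiplier has mass at most $M$. For finite $k$, also*

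$$\varphi_i(x,\omega)-t_i^k\le C(w_i^k)^{-1/(d+1)},\qquad i\in\mathcal P,\quad\omega\in\Omega. \tag{5}$$

*Limits of stationary points of $(\mathrm P_k)$ in this ball, and limits of KKT points in this ball, are KKT points of Problem (P).*

*Proof.* On the support of $\lambda_i$ we have $\varphi_i(\bar x,\omega)\ge s_i-O(\rho)$ for large $k$. For small $\rho$, (R2) and compactness give $\theta>0$ such that $p^\top\nabla\varphi_i(x,\omega)\le-\theta$ on the supports belonging to inequalities.

Let $m_1$ and $m_2$ be the masses on the inequalities and on the equalities. Multiplying the stationarity equation by $p^\top$ gives $\theta m_1\le O(1)+O(\rho)m_2$, while (R1) gives $m_2=O(1+m_1)$. Both masses are therefore bounded when $\rho$ is small.

If $\varphi_i-t_i^k$ takes a value $v>0$, then by Lipschitz continuity it exceeds $v/2$ on a set whose measure is at least a constant times $v^d$. Hence $w_i^kv^{d+1}=O(M)$, which is (5). The last assertion follows by passing to a weak limit of the multipliers. ∎

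Let $L-1$ bound the norms of $\nabla^2f$ and $\nabla^2\varphi_i$ on $\mathcal X\times\Omega$. For a given $M$, put

$$\Lambda=L(M+2)+1,\qquad \Phi(x)=f(x)+\tfrac{\Lambda}{2}|x|^2 .$$

For $\eta\ge0$, let $\Gamma_s(\eta)$ be the set of pairs $(x,z)\in\mathcal X\times\mathbb R^n$ such that $\varphi_i(x,\omega)\le s_i+\eta$ for all $i$ and $\omega$, and

$$z=\nabla\Phi(x)+\sum_i\int_\Omega\nabla\varphi_i(x,\omega)\,d\lambda_i \tag{6}$$

for some multiplier of mass at most $M+1$ with $\lambda_i$ carried by $\{\varphi_i(x,\cdot)\ge s_i-\eta\}$.

**Lemma 2.** *If $(x,z),(x',z')\in\Gamma_s(\eta)$, then $|x-x'|\le|z-z'|+2\sqrt{(M+1)\eta}$.*

*Proof.* The function $\Phi+\sum_i\int\varphi_i\,d\lambda_i$ is strongly convex on $\mathcal X$ with modulus one. So (6) gives, for $y\in\mathcal X$,

$$\Phi(y)\ge\Phi(x)+z^\top(y-x)+\tfrac12|y-x|^2-\sum_i\int_\Omega\big(\varphi_i(y,\omega)-\varphi_i(x,\omega)\big)\,d\lambda_i. \tag{7}$$

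For $y=x'$ the last sum is at most $2(M+1)\eta$. Exchanging the two pairs and adding, we obtain $|x-x'|^2\le(z-z')^\top(x-x')+4(M+1)\eta$. The claim follows. ∎

Define the proximal maps

$$J_k(z)=\operatorname*{argmin}_y\Big\{F_k(y)+\tfrac\Lambda2|y|^2-z^\top y\Big\},\qquad \chi_k(z)=z-\Lambda J_k(z).$$

**Lemma 3.** *Let $\bar x$ be a regular KKT point of Problem (P). Take $M$ from Lemma 1 and put $\bar z=c+\Lambda\bar x$. For every sufficiently small $r>0$, let $Z$ be the open ball of radius $r$ about $\bar z$, and $V$ the open ball of radius $r/(2\Lambda)$ about $\bar x$. The following hold for $k=\infty$ and for all large $k$.*

*(a) The map $J_k$ is single-valued and 1-Lipschitz on $Z$, and $J_\infty(\bar z)=\bar x$. For $z\in Z$, the point $J_k(z)$ is $\chi_k(z)$-stationary for $F_k$, and Lemma 1 applies to it.*

*(b) If $x\in V$ is $c'$-stationary for $F_k$ and $|c'-c|<r/2$, then $c'+\Lambda x\in Z$ and $x=J_k(c'+\Lambda x)$.*

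*(c) $\sup_Z|J_k-J_\infty|=O\big(\delta_k^{1/(2d+2)}\big)$.*

*Proof.* Put $\Psi_k=F_k+\frac\Lambda2|\cdot|^2$. Suppose that $x$ is $c'$-stationary with mass at most $M$, and let $z=c'+\Lambda x$. By (7) and the convexity of $u\mapsto u_+^2$,

$$\Psi_k(y)\ge\Psi_k(x)+z^\top(y-x)+\tfrac12|y-x|^2\quad\text{for all }y. \tag{8}$$

Thus $J_k(z)=\{x\}$. This proves (b) and the identity $J_\infty(\bar z)=\bar x$.

There are points $y^k\to\bar x$ that satisfy all constraints with right-hand side $t^k$. To obtain them, move from $\bar x$ along $\delta_k^{1/2}p$, and restore the equalities by a correction of size $O(\delta_k)$, using (R1).

Now let $z^k\in Z$ and $x^k\in J_k(z^k)$. Comparison with $y^k$ shows that the penalty terms at $x^k$ are bounded. It also shows that every limit point $(x,z)$ of $(x^k,z^k)$ has $x$ feasible and

$$\Phi(x)-z^\top x\le\Phi(\bar x)-z^\top\bar x .$$

Inequality (8) at $(\bar x,\bar z)$ then gives $|x-\bar x|\le2r$. Hence $J_k(Z)$ lies within $3r$ of $\bar x$ for large $k$, and likewise for $k=\infty$.

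Choose $r$ with $3r\le\rho$ and $(1+3\Lambda)r\le1$. Each $x\in J_k(z)$ is then $(z-\Lambda x)$-stationary, and Lemma 1 applies. Inequality (8) gives uniqueness, and adding two instances of (8) gives the Lipschitz bound.

Finally, (4) and (5) show that $(J_k(z),z)\in\Gamma_s\big(O(\delta_k^{1/(d+1)})\big)$. Thus (c) follows from Lemma 2. ∎

## 3. Convergence Results

Uniform convergence of the maps $J_k$ cannot distinguish a minimizer from a saddle point. Our key result is that their derivatives also converge, outside a null set that does not depend on the admissible sequence. Its proof occupies Section 4.

**Theorem 1.** *For each positive integer $M$ there is a null set $\mathcal Z_M\subset\mathbb R^n\times\mathcal S$ with the following property. In the setting of Lemma 3, suppose that $(\bar z,s)\notin\mathcal Z_M$ and that $J_\infty$ has a derivative $R$ at $\bar z$. Then $R$ is symmetric and positive semidefinite. For every admissible sequence, the Lipschitz constant of $z\mapsto J_k(z)-Rz$ on the ball*

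$$|z-\bar z|\le r_k,\qquad r_k=\delta_k^{1/(2d+3)},$$

*tends to zero.*

We first deduce a local correspondence. A local solution $\bar x$ has *quadratic growth* if the objective exceeds its value at $\bar x$ by at least $\gamma|x-\bar x|^2$ at all nearby feasible points, for some $\gamma>0$.

**Theorem 2.** *For almost every $s\in\mathcal S$, the following holds for almost every $c\in\mathbb R^n$. Each regular KKT point $\bar x$ of Problem (P) has a neighborhood $V$ and an associated symmetric matrix $A$ with these properties.*

*(a) The point $\bar x$ is the only KKT point in $V$. It is a local solution if and only if $A\succeq0$, and in that case it has quadratic growth.*

*(b) For every admissible sequence and all large $k$, Problem $(\mathrm P_k)$ has exactly one stationary point $x^k$ in $V$, and $|x^k-\bar x|=O\big(\delta_k^{1/(2d+2)}\big)$.*

*(c) For all large $k$, the point $x^k$ is a local solution of $(\mathrm P_k)$ if and only if $\bar x$ is a local solution of (P).*

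*(d) Along any subsequence on which no retained constraint is active at $x^k$ and $\nabla^2F_k(x^k)$ exists, this Hessian is eventually nonsingular and $\nabla^2F_k(x^k)^{-1}\to A$.*

*Proof.* By Fubini's theorem, for almost every $s$ the slice $\{z:(z,s)\in\mathcal Z_M\}$ is null for all $M$. Fix such an $s$.

For each $M$, consider the open set on which $J_\infty$ is locally single-valued and Lipschitz. In this set, take the points that lie in the slice, or at which $\chi_\infty$ is not differentiable, or at which $\det D\chi_\infty=0$. By Rademacher's theorem and the area formula, their image under $\chi_\infty$ is null. Let $c$ avoid these countably many images.

Let $\bar x$ be a regular KKT point, and use the notation of Lemma 3. Since $\chi_\infty(\bar z)=c$, Theorem 1 applies, and the symmetric matrix $B=I-\Lambda R$ is nonsingular. Put $A=B^{-1}R$. Since $R\succeq0$, we have $A\succeq0$ if and only if $B\succ0$. Decrease $r$ so that, for some $\theta>0$,

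$$|\chi_\infty(z)-c|\ge\theta|z-\bar z|,\qquad z\in Z. \tag{9}$$

By Lemma 3(b), $\bar x$ is the only KKT point in $V$.

By (9) and Lemma 3(c), every solution of $\chi_k(z)=c^k$ in $Z$ satisfies

$$|z-\bar z|=O\big(\delta_k^{1/(2d+2)}\big)=o(r_k).$$

On the ball of Theorem 1, the map $z\mapsto z-B^{-1}(\chi_k(z)-c^k)$ has Lipschitz constant $o(1)$ and moves the center by $o(r_k)$. It therefore has a unique fixed point $z^k$ there. With $x^k=J_k(z^k)$, part (b) follows from Lemma 3.

Put $z^\infty=\bar z$ and $x^\infty=\bar x$. For finite or infinite $k$, define the envelope

$$E_k(z)=\min_y\Big\{F_k(y)-(c^k)^\top y+\tfrac1{2\Lambda}|z-c^k-\Lambda y|^2\Big\}.$$

For $z\in Z$ the minimizer is $J_k(z)$, so $\nabla E_k(z)=(\chi_k(z)-c^k)/\Lambda$. Also,

$$E_k(c^k+\Lambda y)\le F_k(y)-(c^k)^\top y,\qquad F_k(J_k(z))-(c^k)^\top J_k(z)\le E_k(z), \tag{10}$$

with equality at $y=x^k$ and $z=z^k$.

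Fix $\varepsilon>0$. For large $k$ by Theorem 1, and for $k=\infty$ by differentiability, all sufficiently small $\xi$ satisfy

$$\Big|E_k(z^k+\xi)-E_k(z^k)-\tfrac1{2\Lambda}\xi^\top B\xi\Big|\le\varepsilon|\xi|^2 .$$

Take $\varepsilon$ small relative to the eigenvalues of $B$. If $B\succ0$, the first inequality in (10) shows that $x^k$ is a local solution with quadratic growth. Otherwise $B$ has a negative eigenvalue, and the second inequality gives points arbitrarily near $x^k$ with smaller objective value. This proves (a) and (c).

For (d), put $H_k=\nabla^2F_k(x^k)+\Lambda I$. Near $x^k$ we have $y=J_k(\nabla F_k(y)+\Lambda y)$, by Lemma 3(b). Theorem 1 therefore gives $|\xi-RH_k\xi|\le o(1)|H_k\xi|$, uniformly in $\xi$. Hence $H_k$ is invertible and $H_k^{-1}\to R$. Consequently $(H_k-\Lambda I)^{-1}=(I-\Lambda H_k^{-1})^{-1}H_k^{-1}\to A$. ∎

When the right-hand side is perturbed, regularity need not be assumed. The next lemma is a variant of the Sard-type argument in [1].

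**Lemma 4.** *For almost every right-hand side in (1b)–(1d), every feasible point is regular.*

*Proof.* Choose a relatively open face of $\mathcal X$ and a set $\mathcal A\subset\mathcal C\cup\mathcal I$. For each $i\in\mathcal A$, choose $n+1$ relatively open faces of $\Omega$. On the product of these faces with the hyperplanes $\sum_j\theta_{ij}=1$, consider the smooth map

$$(x,\omega_{ij},\theta_{ij})\mapsto\Big(\big(\textstyle\sum_{j=0}^n\theta_{ij}\varphi_i(x,\omega_{ij})\big)_{i\in\mathcal A},\ (h_i(x))_{i\in\mathcal E}\Big).$$

By Sard's theorem, for almost every $s$ the corresponding subvector of $s$ is a regular value of each of these finitely many maps.

If $x$ is feasible and all the $\omega_{ij}$ are active, the derivatives with respect to $\omega_{ij}$ and $\theta_{ij}$ vanish. So the vectors $\sum_j\theta_{ij}\nabla\varphi_i(x,\omega_{ij})$, the gradients $\nabla h_i(x)$, and the normals of the active bounds are linearly independent. This gives (R1) and (R3).

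By Carathéodory's theorem, it also shows that the compact convex hull of the active inequality gradients is disjoint from the span of the equality gradients. Separating these sets gives (R2). ∎

We can now prove the main convergence result.

**Theorem 3.** *Let $\mathcal S$ be the space of all right-hand sides. For almost every $s$, the following holds for almost every $c$. Problem (P) has finitely many local solutions $\bar x^1,\dots,\bar x^N$, all with quadratic growth. There is a neighborhood $\mathcal U$ of its feasible set such that, for every admissible sequence and all large $k$, Problem $(\mathrm P_k)$ has exactly $N$ local solutions in $\mathcal U$. Suitably numbered, they converge to $\bar x^1,\dots,\bar x^N$. Local solutions with uniformly bounded objective values eventually lie in $\mathcal U$.*

*Proof.* By Lemma 4, the compact feasible set is covered by finitely many open balls of the kind given by Lemma 1. Let $\mathcal U$ be their union. The KKT points form a closed set by Lemma 1 and a discrete set by Theorem 2, so they are finite in number.

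For large $k$, the local solutions of $(\mathrm P_k)$ in $\mathcal U$ are stationary. By Lemma 1, they eventually lie in the neighborhoods $V$ of the KKT points. Parts (b) and (c) of Theorem 2 now give the count and the convergence.

Finally, if the objective values are bounded, then every limit point is feasible because $w_i^k\to\infty$. ∎

We next apply these theorems to the methods of Section 1.

**Corollary 1.** *Fix $s$ and $\alpha,\beta>0$. For almost every $c$ the following holds. Let $\sigma_k\to\infty$, and let $(x^k,\epsilon_k)$ be local minimizers of (3) with bounded values. Then every limit point of $\{x^k\}$ that satisfies (R1)–(R2) is a local solution of Problem (P) with quadratic growth.*

*Proof.* Take $\mathcal S=\{s\}$ and retain only the bounds. Boundedness gives $\epsilon_k\to0$ and $G(x^k)\to0$, so limit points are feasible. Pass to a subsequence converging to a regular point $\bar x$.

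If $\epsilon_k>0$ infinitely often, those $x^k$ are local solutions of an admissible sequence with $w_i^k=2\epsilon_k^{-\alpha}$. Lemma 1 and Theorem 2 then apply. Otherwise, $x^k$ is eventually a local solution of Problem (P). Then $\bar x$ is a KKT point by Lemma 1, and Theorem 2(a) gives $x^k=\bar x$ for large $k$, together with quadratic growth. ∎

The penalty function of [19] differs from (3) by shifts of the right-hand sides proportional to $\epsilon^\gamma$, where $\gamma>0$. These shifts are admissible when $\mathcal S$ is the whole space. The same proof therefore applies to that function for almost every $s$ and almost every $c$.

**Corollary 2.** *For almost every $s$, the following holds for almost every $c$. Let $\epsilon_k\to0$ and $1\le\sigma_k\le\epsilon_k^{-K}$ for some $K$. Consider the local minimizers of (2), subject to (1c)–(1e), that are feasible for Problem (P). Every limit point of such minimizers is a local solution with quadratic growth. If also $\sigma_k\epsilon_k^d\to\infty$, then for large $k$ there are exactly $N$ such minimizers, one converging to each local solution of Problem (P).*

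*Proof.* Near a feasible point, (2) is the objective of $(\mathrm P_k)$ with $\mathcal P=\mathcal C$, $t_i^k=s_i-\epsilon_k$ for $i\in\mathcal C$, and $w_i^k=\sigma_k/(2\epsilon_k)$. This sequence is admissible with $\delta_k=2\epsilon_k$, so Theorem 3 applies. If $\sigma_k\epsilon_k^d\to\infty$, the right-hand side of (5) is $o(\epsilon_k)$. All $N$ local solutions of $(\mathrm P_k)$ in $\mathcal U$ are then feasible for large $k$. ∎

## 4. Proof of Theorem 1

The proof has five steps. At each dyadic scale we construct polynomial models of bounded complexity, and discard the parameters at which their solutions vary too quickly. At the remaining parameters, the inverse Hessian of a model is close to a difference quotient of $J_\infty$. Two such models then bound the Jacobian of $J_k$ from above and below.

### 4.1. Preliminaries

*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$, which contains all semialgebraic sets and is closed under first-order constructions. A *definable family* is the family of fibers of one definable set. We use the following published facts.

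(D1) If $\psi(y,\omega)$ is semialgebraic and integrable in $\omega$ for every $y$, then $y\mapsto\int\psi(y,\omega)\,d\omega$ is definable [4, 5].

(D2) A definable set has a definable section over its projection. For a definable family of functions of one real variable, each domain is a union of boundedly many points and open intervals, and on each interval the function is $C^1$ and monotone [6]. In particular, the sets in a definable family of subsets of $\mathbb R$ have boundedly many components.

We also need a simple form of quantitative cell decomposition; see [2] for stronger results.

**Lemma 5.** *For each definable family of subsets of $\mathbb R^a$, there is another definable family such that every intersection of $b$ members of the first is a union of $O(b^{2a})$ members of the second.*

*Proof.* We use induction on $a$, the case $a=0$ being trivial. Each fiber of a member over $y\in\mathbb R^{a-1}$ has boundedly many boundary points. Listing them in order, and adjoining $\pm\infty$, we obtain $O(b)$ partial definable functions of $y$ from the $b$ sets.

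Each fiber of the intersection is a union of sets $E_y$ of the form $\{\psi(y)\}$ or $(\psi(y),\psi'(y))$, where $\psi,\psi'$ are among these functions. There are $O(b^2)$ choices of $E$.

For each choice, consider the set of $y$ for which $E_y$ is defined and lies in all $b$ fibers. It is an intersection of $b$ members of a fixed definable family in $\mathbb R^{a-1}$. Decompose it by the induction hypothesis, and over each part take the set with fibers $E_y$. ∎

Two elementary facts will be used twice. First, let $p$ be smooth and let $x(\cdot)$ be Lipschitz. Then, almost everywhere,

$$D\int p_+\nabla p\,d\omega=\Big(\int\big[\mathbf 1_{\{p>0\}}\nabla p\nabla p^\top+p_+\nabla^2p\big]\,d\omega\Big)Dx, \tag{11}$$

where $p$ is evaluated at $(x(\cdot),\omega)$. Indeed, the derivative of a Lipschitz function vanishes almost everywhere on its zero set. Apply this for each $\omega$, and then use Fubini's theorem and dominated convergence. Second,

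$$H\succeq I\ \text{ and }\ bb^\top\preceq\gamma H\quad\Longrightarrow\quad |H^{-1}b|^2\le b^\top H^{-1}b\le\gamma. \tag{12}$$

### 4.2. Definition of the Models

Put

$$q=n^2+n+2,\qquad e=n^2+n+dq+2d(n+m)+1 .$$

Fix $M$ and an integer $K\ge6e$. For a large integer $l$, set

$$\Delta=2^{-l},\qquad \ell=\Delta^e,\qquad \eta=\ell^6,\qquad W=\Delta^{-3K},\qquad \zeta=\Delta^{4K}.$$

Implied constants may depend on the data, $M$ and $K$, but not on $l$.

Divide $\mathcal X$ into $\Delta^{-n}$ congruent boxes $Y$, and $\Omega$ into $\Delta^{-d}$ congruent cubes $Q$. On $Y$, or on $Y\times Q$, let $\tilde f$ and $\tilde\varphi_i$ be the Taylor polynomials of degree $4K+2$ at the center. Their errors, and those of their first two derivatives, are $O(\Delta^{4K+1})$. These errors are thus at most $\zeta$ for large $l$.

A *piece* is a pair $j=(i,Q)$ with $i\in\mathcal P$. Given $Y$, a right-hand side $t$, and a sign $\pm$, put $p_j=\tilde\varphi_i-t_i\pm\zeta$ on $Y\times Q$. Define the following functions of $(x,t)$:

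$$\nu_j=\int_Q(p_j)_+\,d\omega,\qquad u_j=\int_Q(p_j)_+\nabla p_j\,d\omega,$$
$$S_j=\int_Q\mathbf 1_{\{p_j>0\}}\nabla p_j\nabla p_j^\top d\omega,\qquad T_j=\int_Q(p_j)_+\nabla^2p_j\,d\omega .$$

Consider the set of $(x,t)\in Y\times\mathcal S$ such that

$$|t|\le K,\qquad p_j(x,\cdot)\le2\eta\ \text{ on }Q\text{ for every piece }j,\qquad \tilde\varphi_i(x)\le t_i+\zeta\ \text{ for }i\in\mathcal R. \tag{13}$$

It is an intersection of $O(\Delta^{-d})$ members of a fixed semialgebraic family. By Lemma 5, it is a union of $O(\Delta^{-2d(n+m)})$ members of a fixed definable family. We call these *cells*.

A *type* $\pi$ consists of:

- a box $Y$, a sign, and one of the corresponding cells;
- a set $\mathcal J$ of at most $q$ pieces, and a set $\mathcal R'\subset\mathcal R$;
- a matrix $R_\pi$ from a fixed $\Delta$-net, of size $O(\Delta^{-n^2})$, of the unit ball of $n\times n$ matrices.

By the choice of $e$, there are $O(\Delta^{1-e})$ types.

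For weights $v=(v_j)_{j\in\mathcal J}$ and $\mu=(\mu_i)_{i\in\mathcal R'}$, put

$$\tilde z=\Lambda x+\nabla\tilde f+\sum_{j\in\mathcal J}v_ju_j+\sum_{i\in\mathcal R'}\mu_i\nabla\tilde\varphi_i, \tag{14}$$
$$\tilde H=\Lambda I+\nabla^2\tilde f+\sum_{j\in\mathcal J}v_j(S_j+T_j)+\sum_{i\in\mathcal R'}\big(\mu_i\nabla^2\tilde\varphi_i+W\nabla\tilde\varphi_i\nabla\tilde\varphi_i^\top\big).$$

We call $(x,v,\mu)$ a *model solution of type $\pi$ over $(z,t)$* if:

(M1) $(x,t)$ lies in the cell of $\pi$, and $|\tilde\varphi_i(x)-t_i|\le\zeta$ for $i\in\mathcal R'$;

(M2) $\zeta\le v_j\le\Delta^{-2K}$, $\mu_i\ge0$, and $\sum_jv_j\nu_j+\sum_i\mu_i\le M+1$;

(M3) $\tilde z=z$ and $\|\tilde H^{-1}-R_\pi\|\le\Delta$.

The inverse in (M3) exists, because (M2) and the choice of $\Lambda$ give

$$\tilde H\succeq I+\sum_{j\in\mathcal J}v_jS_j+W\sum_{i\in\mathcal R'}\nabla\tilde\varphi_i\nabla\tilde\varphi_i^\top. \tag{15}$$

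Let $\mathcal D_\pi$ be the set of $(z,t)$ over which a model solution exists. These sets are uniformly bounded.

Conditions (M1)–(M3) involve boundedly many polynomials of bounded degree. We regard their coefficients, the boxes, the cubes, the cell, $R_\pi$, and the numbers $\Delta,\ell,\eta,W,\zeta$ as parameters. By (D1) and (D2), we can then select a model solution $(x,v,\mu)(z,t)$ on $\mathcal D_\pi$ so that all the selections belong to finitely many definable families, independent of $l$ and $\pi$.

### 4.3. Definition of $\mathcal Z_M$

For the selected solution, put

$$y_i=\mu_i-W(\tilde\varphi_i(x)-t_i),\qquad i\in\mathcal R'.$$

Since $W\zeta\le1$, we have $|y_i|\le M+2$.

Call $(z,t)\in\mathcal D_\pi$ *good* if the following holds for every coordinate vector $\xi$ of $\mathbb R^n$. The segment $(z+\tau\xi,t)$, $0\le\tau\le\ell$, lies in $\mathcal D_\pi$, the selection is $C^1$ along it, and its derivatives in $\tau$ satisfy

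$$|\dot v_j/v_j|\le\ell^{-2},\qquad |\dot y_i|\le\ell^{-2}. \tag{16}$$

The other points of $\mathcal D_\pi$ are *bad*.

Fix $\xi$ and a line parallel to $(\xi,0)$. By (D2), its intersection with $\mathcal D_\pi$ consists of $O(1)$ points and intervals on which the selection is $C^1$ and all $v_j$ and $y_i$ are monotone. On each interval, $\log v_j$ and $y_i$ vary by $O(l)$. Therefore (16) fails on a set of length $O(l\ell^2)=O(\ell)$.

The part of these intervals where (16) holds has $O(1)$ components. Removing a final segment of length $\ell$ from each component costs another $O(\ell)$. By Fubini's theorem, the bad set has measure $O(\ell)$.

Now thicken the bad set by $2\eta$ in each coordinate direction of $\mathbb R^n\times\mathcal S$, one direction at a time. At each stage the set is bounded and belongs to a fixed definable family, so it meets each line in $O(1)$ components. Each stage thus adds measure $O(\eta)$.

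Let $\mathcal B_l$ be the union of the thickened sets over all types. Its measure is

$$O(\Delta^{1-e}\ell)=O(2^{-l}).$$

By the Borel–Cantelli lemma, $\limsup_l\mathcal B_l$ is null. We define $\mathcal Z_M$ as the union of these null sets over all integers $K\ge6e$.

### 4.4. The Inverse Hessian of a Model

Let $\bar z$, $s$ and $R$ be as in Theorem 1, and fix $K$. For large $l$ we have $(\bar z,s)\notin\mathcal B_l$. We claim that

$$R_\pi=R+o(1)\qquad(l\to\infty), \tag{17}$$

uniformly over all types for which $\mathcal D_\pi$ contains a point $(z,t)$ with $|z-\bar z|\le2\eta$ and $\max_i|t_i-s_i|\le\eta$.

Such a point is good. Fix a coordinate vector $\xi$ and differentiate (14) along the corresponding segment. By (11), for almost every $\tau$,

$$\xi=\tilde H\dot x+\sum_{j\in\mathcal J}\frac{\dot v_j}{v_j}\,v_ju_j+\sum_{i\in\mathcal R'}\dot y_i\nabla\tilde\varphi_i. \tag{18}$$

The Cauchy–Schwarz inequality, together with (13), (M2) and (15), gives

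$$(v_ju_j)(v_ju_j)^\top\preceq\Big(v_j\int_Q(p_j)_+^2\,d\omega\Big)v_jS_j\preceq2\eta(M+1)\tilde H .$$

Also $\nabla\tilde\varphi_i\nabla\tilde\varphi_i^\top\preceq W^{-1}\tilde H\preceq\eta\tilde H$. By (12), the vectors $\tilde H^{-1}v_ju_j$ and $\tilde H^{-1}\nabla\tilde\varphi_i$ have length $O(\ell^3)$.

Multiplying (18) by $\tilde H^{-1}$ and using (16), we obtain $\dot x=\tilde H^{-1}\xi+O(\ell)$. Hence, by (M3),

$$x(\ell)-x(0)=\ell R_\pi\xi+O(\ell\Delta). \tag{19}$$

Each model solution on the segment is an approximate KKT point of the original problem. To see this, form a multiplier from the measures $v_j(p_j)_+\mathbf 1_Q\,d\omega$ and $\mu_i\,d\omega$. Conditions (13), (M1) and (M2) show that

$$\big(x(\tau),\,z+\tau\xi+O(\zeta)\big)\in\Gamma_s(4\eta).$$

Here it matters that (13) involves every piece, including those outside $\mathcal J$.

Since $(J_\infty(\bar z+\tau\xi),\bar z+\tau\xi)\in\Gamma_s(0)$, Lemma 2 gives $x(\tau)=J_\infty(\bar z+\tau\xi)+O(\ell^3)$. Substituting in (19), we find

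$$R_\pi\xi=\frac{J_\infty(\bar z+\ell\xi)-J_\infty(\bar z)}{\ell}+O(\Delta).$$

This proves (17).

### 4.5. The Jacobian of $J_k$

Take an admissible sequence. For large $k$, let $l$ be the largest integer with $2^{-6el}\ge r_k$. Then $l\to\infty$ and $\Delta^{12e}\le r_k\le\eta$.

Fix an integer $K\ge\max\{12e(2d+3)K_0,\,|s|+1\}$, and write $t=t^k$ and $w=w^k$. By (4) and (5), for large $k$,

$$w_i\le\Delta^{-K},\qquad |t|\le K,\qquad \max_i|t_i-s_i|\le\eta,\qquad \varphi_i(J_k(z),\omega)-t_i\le\eta$$

for all $z\in Z$, all $i$ and all $\omega$.

*A formula for the Jacobian.* Decreasing $r$ if necessary, we may assume that on $J_k(Z)$ only retained constraints active at $\bar x$ can be active. By (R3), we may also assume that their gradients are uniformly independent there. Their multipliers $\mu_i(z)$, taken with a sign for equalities, are then Lipschitz functions of $z$ for each $k$.

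Take $z$ with $|z-\bar z|\le r_k$, and put $x=J_k(z)$. Let $\mathcal R'$ be the set of retained constraints active at $x$. From each pair we include one member, chosen so that its multiplier is nonnegative. Let $\Theta$ have columns $\nabla\varphi_i(x)$, $i\in\mathcal R'$, and put

$$H_0=\nabla^2\Phi+\sum_{i\in\mathcal P}w_i\int_\Omega\Big[\mathbf 1_{\{\varphi_i>t_i\}}\nabla\varphi_i\nabla\varphi_i^\top+(\varphi_i-t_i)_+\nabla^2\varphi_i\Big]d\omega+\sum_{i\in\mathcal R'}\mu_i\nabla^2\varphi_i .$$

Set $H=H_0+W\Theta\Theta^\top$. The mass bound gives $H\succeq I+W\Theta\Theta^\top$.

For almost every $z$, the matrix $X=DJ_k(z)$ exists and satisfies

$$I=H_0X+\Theta\,D\mu,\qquad \Theta^\top X=0 .$$

The first identity follows from the stationarity equation and (11), since the multipliers of inactive constraints vanish near $z$. The second holds because the derivative of $\varphi_i\circ J_k$ vanishes almost everywhere on each level set.

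Since $\|X\|\le1$ and $\|H_0\|=O(\Delta^{-K})$, uniform independence gives $\|D\mu\|=O(\Delta^{-K})$. Also $HX=H_0X$. Thus (12) yields

$$H^{-1}-X=H^{-1}\Theta\,D\mu=O(W^{-1/2}\Delta^{-K})=o(1). \tag{20}$$

*Reduction to a model.* Choose a box $Y$ containing $x$, and choose either sign. Then $(x,t)$ satisfies (13), so it lies in a cell. Consider the vector

$$\sum_{j=(i,Q)}w_i\,\big(1,\ \nu_j,\ u_j,\ S_j+T_j\big)\in\mathbb R^q,$$

where the sum runs over all pieces. By Carathéodory's theorem for cones, it is a nonnegative combination of the vectors $(1,\nu_j,u_j,S_j+T_j)$ for a set $\mathcal J$ of at most $q$ pieces. Call the coefficients $v_j$. The first component shows that

$$\sum_{j\in\mathcal J}v_j\le m\Delta^{-d-K}\le\Delta^{-2K}.$$

Replace each $v_j$ by $\max\{v_j,\zeta\}$. This changes the combination by $O(\zeta)$.

We have $|p_j-(\varphi_i-t_i)|\le2\zeta$, and the derivatives of these functions differ by at most $\zeta$. Hence the mass in (M2) is at most $M+O(\Delta^{3K})$. Moreover, the vector defined by (14) satisfies $\tilde z=z+O(\Delta^{3K})$, so $|\tilde z-\bar z|\le2\eta$.

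Choose $R_\pi$ within $\Delta$ of $\tilde H^{-1}$. Then $(x,v,\mu)$ is a model solution over $(\tilde z,t)$, and (17) applies. Writing $\tilde H_\pm$ for the matrices obtained from the two signs, we conclude that

$$\tilde H_\pm^{-1}=R+o(1), \tag{21}$$

uniformly in $z$. In particular, $R$ is symmetric and positive semidefinite.

*Comparison.* The polynomial $p_j$ lies above $\varphi_i-t_i$ for the plus sign and below it for the minus sign. The indicators of the positivity sets are ordered in the same way, and they multiply positive semidefinite matrices. All remaining differences between $H$ and $\tilde H_\pm$ are $O(W\zeta)=O(\Delta^K)$. Therefore

$$\tilde H_--o(1)I\preceq H\preceq\tilde H_++o(1)I .$$

All three matrices dominate $I$, so inversion gives

$$(1-o(1))\tilde H_+^{-1}\preceq H^{-1}\preceq(1+o(1))\tilde H_-^{-1}.$$

Together with (20) and (21), this shows that $DJ_k(z)=R+o(1)$, uniformly for almost every $z$ with $|z-\bar z|\le r_k$. Since $J_k$ is Lipschitz, Theorem 1 follows. ∎

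## 5. Examples

The following three examples show the roles of the perturbation, the integral, and the growth condition in (4). The decision vector is $x=(y,u)$, and the bounds are inactive at all points considered.

**Example 1.** Minimize $y^3+(1+y)u$ subject to $-u\le0$. The origin is a regular KKT point but not a local solution. With penalty $\frac w2(-u)_+^2$, the optimal $u$ for small $y$ is $-(1+y)/w$. The reduced objective $y^3-(1+y)^2/(2w)$ has a strict local minimizer at $y\sim(3w)^{-1/2}$. These minimizers converge to the origin, so an exceptional set of vectors $c$ is unavoidable.

**Example 2.** For $|c_1|,|c_2|,|s|<\frac12$, consider

$$\text{minimize}\quad(1-c_2)u-\tfrac12y^2-c_1y\qquad\text{subject to}\quad -u-(y-\omega)^2\le s,\quad\omega\in[-1,1].$$

For $|y|<1$ the constraint says that $u\ge-s$. Thus $(-c_1,-s)$ is not a local solution.

Replace $[-1,1]$ by a uniform grid of small spacing $\Delta$. The optimal $u$ becomes $-s-\operatorname{dist}(y,\text{grid})^2$. Some midpoint $y_0$ between adjacent nodes satisfies $|y_0+c_1|\le\Delta/2$. There the reduced objective has one-sided slopes $-(y_0+c_1)\pm(1-c_2)\Delta$, negative on the left and positive on the right.

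So every fine grid has a strict local solution near $(-c_1,-s)$. The analogue of Theorem 3 for discretization therefore fails on an open set of parameters, even for polynomial data.

**Example 3.** Let $\Sigma:(0,1]\to[1,\infty)$ satisfy $\epsilon^K\Sigma(\epsilon)\to\infty$ as $\epsilon\to0$, for every $K$. We construct a smooth problem for which the first conclusion of Corollary 2, with the bound $\sigma_k\le\Sigma(\epsilon_k)$, fails on a set of $(c,s)$ of positive measure.

Put $\Sigma_l=\inf\{\Sigma(\epsilon):0<\epsilon\le\min(1,2^{2-l})\}$ and $\gamma_l=\Sigma_l^{-1/10}$. Then $2^{Kl}\gamma_l\to0$ for every $K$.

Construct a Cantor set $\mathcal K\subset[0,1]$ of measure $\frac12$ by removing, at stage $l\ge1$, the open middle gap of length $4^{-l}$ from each remaining interval. For a gap $I=(y_1,y_2)$ of stage $l$, let $\psi_I$ be the rescaling to $I$ of a fixed smooth bump function with values in $[0,1]$ and maximum $1$. The function

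$$g(y,\omega)=\sum_I\gamma_l\,\psi_I(\omega)(y-y_1)(y_2-y)$$

is smooth. Its maximum $v(y)$ over $\omega\in[0,1]$ equals $\gamma_l(y-y_1)(y_2-y)$ for $y\in I$, and vanishes outside the gaps. With bounds $|y|,|u|\le3$, consider

$$\text{minimize}\quad(4+y-c_2)u-\tfrac12y^2-c_1y\qquad\text{subject to}\quad g(y,\omega)-u\le s,\quad\omega\in[0,1].$$

Assume that $|c_2|,|s|\le1$, and that $\bar y=-c_1-s$ lies in $\mathcal K$ and is not an endpoint of any interval in the construction. These parameters form a set of positive measure.

With right-hand side $s-\epsilon$, eliminating $u$ gives, up to a constant, the objective

$$\phi_\epsilon(y)=(4+y-c_2)v(y)-\tfrac12(y-\bar y-\epsilon)^2 .$$

Since points of $\mathcal K$ accumulate at $\bar y$, the point $(\bar y,-s)$ is not a local solution for $\epsilon=0$.

For infinitely many $l$, there is a gap $(y_1,y_2)$ of stage $l$ to the right of $\bar y$ with $y_2-\bar y\le2^{1-l}$. For such an $l$, put

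$$b=\gamma_l4^{-l},\qquad \epsilon=y_2-\bar y+b\le2^{2-l},\qquad \sigma=b^{-5}.$$

For large $l$ we have $\sigma=\Sigma_l^{1/2}4^{5l}\le\Sigma(\epsilon)$. Using $v\ge0$ to the right of $y_2$ and $v(y)\ge\frac b2|y-y_2|$ to its left, we obtain

$$\phi_\epsilon(y)-\phi_\epsilon(y_2)\ge\tfrac b4|y-y_2|,\qquad |y-y_2|\le\tfrac b2. \tag{22}$$

Minimize the shifted quadratic penalty function, with $w=\sigma/(2\epsilon)\ge b^{-5}$, over this strip. At a minimizer, put $\nu=(v(y)-s+\epsilon-u)_+$. As in Lemma 1, the penalty is at least $w\nu^3/C$. Comparison with the point $(y_2,\epsilon-s)$ gives

$$\tfrac b4|y-y_2|+w\nu^3/C\le6\nu .$$

Hence $\nu=O(b^{5/2})$ and $|y-y_2|=O(b^{3/2})$. For large $l$, the minimizer is interior to the strip, and it is feasible because $\nu<\epsilon$. It is therefore a local minimizer of (2). Since the objective increases with $u$, we have $u=v(y)-s+\epsilon-\nu$. So these minimizers converge to $(\bar y,-s)$, as required.

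Inequality (22) also shows that replacing $c_1$ by $c_1-\epsilon$ creates a strict local solution of Problem (P) itself near $(\bar y,-s)$. The generic stability of semialgebraic problems [7] thus fails for smooth semi-infinite problems, although Theorem 3 still holds.

## 6. Conclusion

We have shown that, for almost every linear and right-hand side perturbation of a smooth semi-infinite program, quadratic integral penalties with polynomially related parameters eventually reproduce exactly its local solutions near the feasible set. This supplies the conditions sought in [12] for the method of [17], and the polynomial bound on its penalty parameter is sharp. For the penalty function of [12], it gives convergence to local solutions without condition (A3), for almost every linear perturbation of the objective.

Our results are asymptotic, and they do not assert that the penalty is exact. They also assume that the integrals are evaluated exactly. Three questions remain: how fine a quadrature rule must be to preserve the correspondence, how much smoothness is really needed, and what happens in the method of [10], where the integral is kept as a constraint.

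## References

[1] L. Barbet, M. Dambrine, A. Daniilidis and L. Rifford, Sard theorems for Lipschitz functions and applications in optimization, *Israel Journal of Mathematics* 212 (2016) 757–790.

[2] S. Basu, Combinatorial complexity in o-minimal geometry, *Proceedings of the London Mathematical Society* 100 (2010) 405–428.

[3] G. Bigi and R. Tomassini, Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization, arXiv:2611.03920 (2026).

[4] R. Cluckers and D. J. Miller, Stability under integration of sums of products of real globally subanalytic functions and their logarithms, *Duke Mathematical Journal* 156 (2011) 311–348.

[5] G. Comte, J.-M. Lion and J.-P. Rolin, Nature log-analytique du volume des sous-analytiques, *Illinois Journal of Mathematics* 44 (2000) 884–888.

[6] L. van den Dries and C. Miller, Geometric categories and o-minimal structures, *Duke Mathematical Journal* 84 (1996) 497–540.

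[7] D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, Generic minimizing behavior in semialgebraic optimization, *SIAM Journal on Optimization* 26 (2016) 513–534.

[8] D. Drusvyatskiy and A. S. Lewis, Generic nondegeneracy in convex optimization, *Proceedings of the American Mathematical Society* 139 (2011) 2519–2527.

[9] R. Hettich and K. O. Kortanek, Semi-infinite programming: Theory, methods, and applications, *SIAM Review* 35 (1993) 380–429.

[10] L. S. Jennings and K. L. Teo, A computational algorithm for functional inequality constrained optimization problems, *Automatica* 26 (1990) 371–375.

[11] H. Th. Jongen and G. Zwier, On the local structure of the feasible set in semi-infinite optimization, in *Parametric Optimization and Approximation*, Basel: Birkhäuser, 1985, 185–202.

[12] Q. Lin, R. Loxton, K. L. Teo, Y. H. Wu and C. Yu, A new exact penalty method for semi-infinite programming problems, *Journal of Computational and Applied Mathematics* 261 (2014) 271–286.

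[13] E. Polak, On the use of consistent approximations in the solution of semi-infinite optimization and optimal control problems, *Mathematical Programming* 62 (1993) 385–414.

[14] S. Schechtman, The gradient's limit of a definable family of functions admits a variational stratification, arXiv:2402.08272.

[15] J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Mathematics of Operations Research* 4 (1979) 425–430.

[16] K. L. Teo and C. J. Goh, A simple computational procedure for optimization problems with functional inequality constraints, *IEEE Transactions on Automatic Control* AC-32 (1987) 940–941.

[17] K. L. Teo, V. Rehbock and L. S. Jennings, A new computational algorithm for functional inequality constrained optimization problems, *Automatica* 29 (1993) 789–792.

[18] Y. Yomdin, The geometry of critical and near-critical values of differentiable mappings, *Mathematische Annalen* 264 (1983) 495–515.

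[19] C. Yu, K. L. Teo, L. Zhang and Y. Bai, A new exact penalty function method for continuous inequality constrained optimization problems, *Journal of Industrial and Management Optimization* 6 (2010) 895–910.
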